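# Feedback Can Make Simulated Annealing Exponentially Faster than Every Predetermined Temperature Schedule

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kolonko and Tran proposed to let the temperature of simulated annealing react to the search. We prove that on suitably constructed instances such feedback achieves what no temperature sequence fixed in advance can achieve. The setting is the independent set problem with single-vertex moves, Metropolis acceptance and the empty set as starting point. All statements hold with high probability.

For every $\varepsilon>0$ we construct unweighted $n$-vertex graphs with optimum at least $n^{1-\varepsilon}$ on which a three-temperature rule, seeing only cost changes, finds an optimum in polynomial time. Every predetermined schedule, even a non-monotone one tailored to the graph, stays at size at most $n^\varepsilon$ for $\exp(n^{\Omega(1)})$ steps. On certain graphs of bounded degree with vertex values 1 and 2, a second rule is polynomial, while predetermined schedules need $\exp(\Omega(n))$ steps to exceed an $\varepsilon$-fraction of the optimum. Conversely, for bounded degrees and bounded integer values there is $\gamma>0$ such that feedback gains only $o(n)$ during the first $\gamma n\ln n$ steps.

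KEYWORDS: SIMULATED ANNEALING, FEEDBACK TEMPERATURE SCHEDULE, REHEATING, INDEPENDENT SET, LOWER BOUNDS

## 1 Introduction

Simulated annealing searches a finite set $S$ for a minimum of a cost function $c$. It repeatedly draws a neighbour $y$ of the current solution $x$. If $y$ is worse than $x$, it is accepted with probability

$$\alpha(x,t,y)=\exp\Big(-\frac{c(y)-c(x)}{t}\Big),\tag{1}$$

where $t$ is the temperature. Otherwise it is always accepted. The classical theory fixes the temperatures in advance, and Hajek [7] determined which decreasing sequences lead to an optimum in the limit.

Kolonko and Tran [10] let the temperature depend on the search and rise temporarily. They proved convergence and obtained good results in job shop scheduling, but noted that they could not prove a speed-up over a fixed temperature. Behind this lies a more basic question. Is feedback only a convenient way of finding a good temperature sequence, or can it do something that no sequence can? A predetermined sequence is a strong competitor. It may be tailored to the instance, oscillate from step to step, or be the record of a successful feedback run.

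Earlier comparisons concern narrower classes of competitors. Wegener [15] showed that cooling can beat every constant temperature, and Hajek and Sasaki [8] showed that monotone cooling need not be optimal. For diffusions, state-dependent noise permits faster logarithmic cooling [4] and has been derived from control problems [5]. In approximate counting, adaptive schedules can be almost quadratically shorter than instance-independent ones [14].

There are also instances on which feedback fails, see [13] for matchings. The work closest to ours is by Chen, Mikulincer, Reichman and Wein [1]. They construct graphs on which every schedule, adaptive or not, misses the largest independent set by a factor $n^{1-\varepsilon}$ for $\exp(n^{\Omega(1)})$ steps. They remark that they know of no earlier rigorous result on the benefits or limitations of adaptivity for NP-hard problems. Their theorems establish limitations.

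We establish the benefit, in the same model. The whole factor $n^{1-\varepsilon}$ can separate one fixed feedback rule from all predetermined schedules. Both features introduced in [10] are needed: on our graphs, reheating without feedback fails, and so does feedback without reheating. Our instances are built for this purpose. Our rules belong to the general scheme of [10, Section 2], but they are not the particular schedules with vanishing steps studied there.

Section 2 fixes the model. Sections 3 and 4 give the separations for unweighted graphs and for bounded degrees. Section 5 shows that on sparse graphs feedback needs time to pay off. Section 6 sums up, and the appendix contains the proofs.

## 2 The Annealing Process and Its Schedules

Consider a graph on $n$ vertices with positive integer values $w(v)$. It is *unweighted* if $w\equiv1$. Let $S$ be the family of its independent sets, $c(x):=-\sum_{v\in x}w(v)$ and $\mathrm{OPT}:=-\min c$. A vertex is *free* if neither it nor a neighbour belongs to the current set.

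**Definition**

(i) The *annealing process* starts at $X_0=\emptyset$ unless stated otherwise. Step $k$ leads from $X_k$ to $X_{k+1}$ and proposes a uniformly random vertex $v$. If $v$ is free, it is inserted. If $v\in X_k$, it is removed with probability $u_k^{w(v)}$, where $u_k:=\exp(-1/T_k)$ and $T_k\in[0,\infty]$. Otherwise nothing changes.

(ii) In a *feedback schedule*, $T_k$ is any function of the graph and of the history $\mathcal H_k$ before step $k$. The history may include auxiliary randomness.

(iii) A schedule is *predetermined* if $(T_k)$ is independent of the proposals and acceptance coins. It may depend on the graph.

(iv) A schedule has *at most $h$ turns* if in every run the non-zero differences $u_{k+1}-u_k$ change sign at most $h$ times.

In the lower bounds we may condition on a predetermined schedule and treat it as deterministic.

A *move* is a step that changes the state, and a *sweep* consists of $n$ steps. The *rate* of an event is $n$ times its conditional probability in the next step. A set $J$ of steps has *duration* $|J|/n$ and *dose* $\sum_{k\in J}u_k/n$.

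Following [1], we build graphs from cliques, here called *sites*. Two sites are either completely joined or not joined at all. A site $F$ is *occupied* if it contains a vertex of $X_k$, and *vacant* otherwise. A free site is filled at rate $|F|$. An occupied site of value $w$ is vacated at rate $u_k^w$, whatever its size.

## 3 A Separation on Unweighted Graphs

We use the rule

$$T_0:=2,\qquad T_{k+1}:=\min\big\{2,\ T_k-\big(c(X_{k+1})-c(X_k)\big)\big\}.\tag{2}$$

It is the same for all unweighted graphs and takes only the values $0,1,2$. With the record $R_k:=\max_{j\le k}|X_j|$ we have

$$T_k=2-(R_k-|X_k|).\tag{3}$$

Thus (2) is a temperature version of Dueck's record-to-record travel [3] and a relative of Creutz's demon [2].

**Theorem 1**

For every $\varepsilon>0$ there are $\eta>0$ and an infinite sequence of unweighted graphs with $\mathrm{OPT}\ge n^{1-\varepsilon}$ such that the following holds.

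(a) Under rule (2), with probability $1-o(1)$, the process reaches size $(1-o(1))\mathrm{OPT}$ within $n^{1+\varepsilon}$ steps and size $\mathrm{OPT}$ within $n^{10}$ steps.

(b) Under every predetermined schedule, and under every feedback schedule with at most $n^\eta$ turns,

$$\mathbf P\Big[\,|X_k|>n^\varepsilon\text{ for some }k\le\exp(n^\eta)\Big]\le\exp(-n^\eta).$$

By (b), even $\exp(n^\eta/2)$ restarts from the empty set do not help.

To define the graphs, fix an integer $d\ge88$ with $83/(d+82)\le\varepsilon$. For a large prime $q$ put

$$L:=q^8,\qquad M:=q^2,\qquad N:=q^d.$$

There is one *unit* for each of the $M$ points of $\mathbb F_q^2$. A unit has the three parts below. A *cloud* consists of $q$ mutually non-adjacent single vertices, a device also used in [1].

| part | sites (sizes) | joined pairs |
|---|---|---|
| timer | $A$ ($NL^{10}$), $B_1$ ($N$), $B_2$ ($N$) | $AB_1,\ AB_2$ |
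| cold fuse | $Y$ ($L^{12}$), $P$ ($L^6$), $P'$ ($L$), cloud $Z$ | $YP,\ YP',\ YZ,\ PZ$ |
| hot fuse | $Q$ ($L^6$), $Q'$ ($L$), cloud $Z'$ | $QZ',\ Q'Z'$ |

For each of the $N$ polynomials $f$ over $\mathbb F_q$ of degree less than $d$ we add one vertex, called a *prize*. It is joined to $A$, $Z$ and $Z'$ in the $q$ units $(\xi,f(\xi))$. Two prizes share fewer than $d$ units, as in the designs of [12]. Finally, a *gate* site of size $qNL^{10}$ is joined to all prizes.

Then $n=\Theta(q^{d+82})$, and there are at most $3q^3$ sites other than prizes. Using the gate, an $A$-site or a cloud excludes at least $N/q$ prizes. Hence $\mathrm{OPT}=N+6M\ge n^{1-\varepsilon}$.

The construction can be understood as follows, ignoring small powers of $q$. The search first fills the gate and the sites $A,Y,Q,Q'$. The prizes become available only after the timers have passed from $A$ to $\{B_1,B_2\}$, which takes a dose of about $L^{10}$. Meanwhile the clouds must stay empty, since an entered cloud tends to fill up and block its prizes for a very long time.

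Now and then $Y$ is replaced by $\{P,P'\}$. A single removal of $P$ then exposes $Z$. The way back is to vacate $P$ and $P'$ together, which requires heat. But the same heat vacates $Q$ and $Q'$ together and exposes $Z'$. At constant $u$, the two risks per unit dose are about $\min\{L^{-6},L^{-11}/u\}$ and $L^{-7}u$. One of them is at least $L^{-9}$, so a fuse beats the timer.

Rule (2) notices the replacement of $Y$, because it lowers the cost. It permits two simultaneous vacancies almost only in this situation.

## 4 An Exponential Separation for Bounded Degrees

The graphs of Section 3 have large degrees. With two vertex values we can bound the degrees and make the gap fully exponential. Put $\vartheta_0:=1/(17\ln n)$ and

$$T_0:=\vartheta_0,\qquad T_{k+1}:=\begin{cases}1&\text{if }c(X_{k+1})\ge c(X_k)+2,\\ \vartheta_0&\text{otherwise.}\end{cases}\tag{4}$$

This rule reheats for one step after each large deterioration.

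**Theorem 2**

For every $\varepsilon>0$ there are $\eta>0$ and an infinite sequence of graphs, with values in $\{1,2\}$ and degrees bounded in terms of $\varepsilon$ only, such that the following holds.

(a) Under rule (4), from any starting state, the process reaches an optimum within $n^{47}$ steps with probability $1-o(1)$.

(b) Under every predetermined schedule, and under every non-increasing feedback schedule, the process started at $\emptyset$ satisfies

$$\mathbf P\big[-c(X_k)>\varepsilon\,\mathrm{OPT}\text{ for some }k\le e^{\eta n}\big]\le e^{-\eta n}.$$

Take a $D$-regular multigraph on $M$ nodes in which

$$\text{every set }U\text{ of at most }\rho M\text{ nodes spans at most }2|U|\text{ edges.}\tag{5}$$

Each node receives a *decoy*, consisting of eight mutually unjoined sites of size $W$ and value 2. It also receives three *keys*, single vertices of value 1 joined to the whole decoy. Each edge receives a *prize* of value 1, joined to the decoys at both ends. The constants $D,\rho,W$ are chosen in the appendix.

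The optimum consists of all keys and prizes, but the search fills the decoys first. Clearing a decoy takes eight removals in quick succession. While few decoys are cleared, (5) shows that a fixed fraction of them can be restored after at most seven removals. A schedule that cannot see what it removes therefore undoes its own progress. Rule (4) continues an ascent only while it is removing decoy vertices.

## 5 Short Feedback Runs Can Be Replayed

Record the temperatures of a feedback run $(X_k)$. Its *replay* $(X'_k)$ uses the same starting state and temperatures, with fresh proposals and coins. For the replay, the schedule is predetermined. On the graphs of Theorems 1 and 2 the replay fails although the original run succeeds. On sparse graphs this cannot happen quickly.

**Theorem 3**

For every $D$ there is $\gamma>0$ with the following property for all large $n$. Let the degrees be at most $D$ and the values lie in $\{1,\dots,D\}$. Then, for every starting state and every feedback schedule, with probability at least $1-\exp(-n^\gamma)$,

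$$|c(X_k)-c(X'_k)|\le n^{1-\gamma}\qquad\text{for all }k\le\gamma n\ln n.$$

In this range, even a controller that sees the whole state and knows an optimum gains only $o(n)$ in expected best cost over the best predetermined schedule.

## 6 Summary

Feedback cannot in general be replaced by tuning. Rules that observe only cost changes solve, in polynomial time, instances on which all predetermined schedules and all non-increasing feedback schedules remain far from optimal. For bounded degrees and values, an advantage of order $n$ requires $\Omega(\log n)$ sweeps, and polynomially many sweeps can suffice.

We have not located the threshold between these two bounds. We also do not know whether Theorem 2 holds for unweighted graphs with a rule that sees only costs. The theorems make no claim about typical instances or about the job shop neighbourhood of [10].

## Appendix

### 6.1 Proof of Theorem 1 (a)

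Both parts of the theorem use the following lemma.

**Lemma 1**

Let $F$ be a site of an unweighted graph, under any feedback schedule.

a) Let $J$ be a bounded random set of steps such that $\mathcal H_k$ determines whether $k\in J$. Put

$$\|J\|:=\mathbf E[\text{duration of }J+\text{number of maximal intervals of }J].$$

The expected duration for which $F$ is free during $J$ is at most $\|J\|/|F|$. This remains true if $\|J\|$ is defined with the dose of $J$ instead of its duration.

b) Consider a run of bounded length that begins at a stopping time. It ends as soon as an event $E$ occurs, or its dose reaches $\delta\ge12$, or it is cut off by a further stopping time. Suppose that it is cut off with probability at most $1/3$, and that $E$ has rate at least $\omega$ whenever $F$ is vacant. Then $E$ occurs with probability at least $\min\{1/3,\ \omega\delta/(8|F|)\}$.

*Proof of the Lemma:* The expected number of fillings of $F$ is $|F|$ times the expected free duration. The expected number of removals from $F$ is the expected dose received while $F$ is occupied. On each interval the two counts differ by at most one. This gives a).

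In b), let $p$ be the probability of $E$ and $f$ the expected vacant duration. Then $p\ge\omega f$ and $|F|f\ge\delta(2/3-p)-f-1$. If $p\le1/3$, this yields $f\ge\delta/(8|F|)$. ■

*Proof of (a):*

**1. Full states.** A timer has *expired* once $B_1$ or $B_2$ has been filled. The *alarm* of a cold fuse is initially off. It goes on when $P$ or $P'$ is filled, and off when $Y$ is filled. An *accident* is any of the following:

- a cloud vertex is inserted;
- an expired timer loses both $B$-sites;
- an alarm goes on while another is on.

Put $H:=q^2L^{10}$. Let $\zeta$ be the time of the first accident or prize insertion, or $Hn$ if this is smaller. Parts 1–4 concern steps $k<\zeta$.

Let $s$ be $4M+1$ plus the number of expired timers. Then $|X|\le s$ if no alarm is on, and $|X|\le s+1$ otherwise. Call the state *full* if equality holds. Since $s$ never decreases, $R\le s+1$. By (3), a full state has $T\ge1$, and it has $T=2$ during an alarm.

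The total removal rate is at most $7M$. In a full state no site is free. In any other state, one of the $8M+1$ sites of size at least $L$ is free. For $J\subset[0,\zeta)$, Lemma 1a) therefore gives

$$\mathbf E[\text{duration of the non-full steps of }J]\le 9M\|J\|/L.\tag{6}$$

**2. The periods of heating.** An alarm goes on at rate at most $2L^6$, and only while its site $Y$ is free. So the expected number of alarms is

$$\nu\le 2ML^6(H+1)/L^{12}=O(q^4L^4).$$

Let $J_1$ be the set of steps begun during an alarm. In a full state of $J_1$, the site $P'$ of the alarmed fuse is vacated at rate $e^{-1/2}$. The next move vacates $P$ with probability at least $e^{-1}/(L+7M)$. The move after that fills $Y$ with probability at least $1/2$. Such sequences thus start at rate $\Omega(1/L)$, and each ends a different alarm. Hence the full steps of $J_1$ have expected duration $O(L\nu)$. With (6),

$$\|J_1\|=O(L\nu)=O(q^4L^5).$$

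Let $J_2$ be the set of steps begun with $R\le s$. It has at most $M+1$ intervals, because a new one can start only when a timer expires. A full state of $J_2$ has no alarm. From it, the three consecutive moves "vacate $Y$, fill $P$, fill $P'$" in a fixed unit start at rate $\Omega(L^{-6})$. They end the current interval. As before,

$$\|J_2\|=O(ML^6)=O(q^2L^6).$$

Outside $J_1\cup J_2$ there is no alarm and $R=s+1$. By (3), removals are then possible only in full states.

**3. Accidents are unlikely.** Lemma 1a) gives the following bounds.

| accident | site that must be free | probability at most |
|---|---|---|
| insertion into $Z$, its alarm off | $Y$ | $Mq(H+1)/L^{12}$ |
| insertion into $Z$, its alarm on | $P$ | $Mq\lVert J_1\rVert/L^6$ |
| second alarm | $Y$ | $2ML^6\lVert J_1\rVert/L^{12}$ |
| loss of the last $B$-site | the other $B$-site | $2M(H+1)/N$ |

An insertion into $Z'$ requires $Q$ and $Q'$ to be vacant together. Apart from the initial state, this arises only by a removal in $J_1\cup J_2$ while the other site is free. Each double vacancy ends with a cloud insertion with probability at most $q/L^6$. So this accident has probability at most

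$$\frac{Mq}{L^6}\Big(1+\frac{2(\|J_1\|+\|J_2\|)}{L}\Big).$$

Since $L=q^8$ and $N\ge L^{11}$, all five bounds are $O(1/q)$.

**4. The first prize.** By (6), with probability $1-o(1)$ the non-full steps before $\zeta$ have duration less than $L^{10}$. Put $H_1:=\sqrt q\,L^{10}$. The first prize can enter only while the gate is free. By Lemma 1a), it enters during the first $H_1$ sweeps with probability at most $(H_1+1)/(qL^{10})=o(1)$.

In a full state, an unexpired timer starts the consecutive moves "vacate $A$, fill a $B$-site" at rate $\Omega(L^{-10})$. Each such trial is decided before the next full state. Outside the exceptional events above and an event of probability $Me^{-\Omega(\sqrt q)}$, all timers therefore expire within $H_1$ sweeps.

After that, the consecutive moves "vacate the gate, insert a prize" start in full states at rate $\Omega(1/(qL^{10}))$. Hence, with probability $1-o(1)$, the time $\zeta$ is a prize insertion and all timers have expired by then.

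**5. Collecting the prizes.** While the clouds are empty, a cloud vertex can be free only if the corresponding $P$ or $Q$ is free. By Lemma 1a), the probability that a cloud is entered or a timer loses both $B$-sites during the next $q^5$ sweeps is $O(q^8/L^6+q^7/N)=o(1)$. Until this happens, every vacant prize is free as long as one prize is present.

The first $4q^3$ changes of the number of prizes are then all increases, except with probability $O(q^6/N)$. Afterwards $|X|\ge R-2>3q^3$, so a prize is always present.

While at least $N/(2q)$ prizes are vacant, insertions have total rate at least $N/(2q)$ and removals at most $2N$. Each move is then an insertion with probability at least $1/(5q)$. Three insertions in a row raise $R$, so each increase of $R$ takes $O(q^4/N)$ sweeps in expectation. As $R\le2N$, fewer than $N/(2q)$ prizes are vacant at some time within the $q^5$ sweeps, with probability $1-o(1)$. Since $(H+q^5)n\le n^{1+\varepsilon}$, the first claim follows.

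**6. The exact optimum.** From then on $|X|\ge N-N/(2q)-2$, so fewer than $N/q$ prizes are ever vacant. The gate, the $A$-sites and the clouds stay blocked for good. What remains are isolated sites and the triples $P,Y,P'$.

Consider a non-optimal state. If a site is free, one step can increase $|X|$. Otherwise some $Y$ is occupied, and $T\ge1$ because the last move was an insertion. Three steps can then replace $Y$ by $P$ and $P'$. So, as long as $R<\mathrm{OPT}$, the record increases within nine steps with probability at least $e^{-3}n^{-9}$. The expected remaining time is $O(Nn^9)=o(n^{10})$. The earlier phases take at most $n^2$ steps, which completes the proof. ■

### 6.2 Proof of Theorem 1 (b)

Put $K:=\lfloor e^{q/8}\rfloor$ and $\eta:=1/(d+83)$, so that $n^\eta=o(q)$. We set $T_k:=\infty$ for $k\ge K$. This adds at most one turn and ensures that every dose is reached in bounded time.

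Alongside the true process we run a *reference process*. It uses the same proposals, coins and temperatures, but ignores proposals of prizes. Lemma 1 applies to it as well. The fuses of a unit agree in the two processes until a prize adjacent to that unit is inserted. Parts 1–4 concern one unit in the reference process.

**1. Clouds persist.** Call the unit *blown* when one of its clouds holds at least $q/4$ vertices. A cloud with $j$ occupied vertices, $1\le j<q/4$, grows at rate at least $3q/4$ and shrinks at rate at most $q/4$. In this range $3^{-j}$ is a supermartingale, and the range is left after at most half a sweep in expectation.

So a non-empty cloud blows the unit within three sweeps with probability at least $1-1/3-1/6=1/2$. A cloud that has reached $q/4$ vertices is emptied by time $K$ with probability at most $K3^{1-q/4}$.

**2. Hot and cool windows.** Divide time into consecutive *windows*. A window consists of two stretches, each lasting until its dose reaches $L^3$, followed by four sweeps. Put $\theta:=L^{-2}/20$. A window contains a *crossing* if both $u\ge\theta$ and $u<\theta$ occur in it. We claim that, given the past, each window has probability $\Omega(L^{-6})$ of

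- blowing the unit, if the schedule is predetermined;
- blowing the unit or containing a crossing, if it is a feedback schedule.

By part 1 we may assume that both clouds are empty at the start. We shall classify each window as *hot* or *cool* so that the following holds.

**(H)** In a hot window, $Q$ and $Q'$ are vacant together at some time in the two stretches with probability at least $1/160$.

**(C)** In a cool window, start from any stopping time in the two stretches at which $P$ is occupied. The probability that $P$ and $P'$ become vacant together, within the two stretches and before $Z$ is entered, is at most $1/3$.

*Predetermined schedules.* Consider an isolated pair of sites of sizes $L^6$ and $L$, both occupied at the start of the window. Call the window hot if they are vacant together at some time in the two stretches with probability at least $1/4$, and cool otherwise.

The pair can be driven by mutually exclusive instructions "fill $F$" and "vacate $F$", given with probabilities $|F|/n$ and $u_k/n$. This coupling is monotone. A start with fewer occupied sites thus makes a double vacancy more likely, which gives (H). A later start with both sites occupied makes it less likely. If only $P$ is occupied, it is vacated before $P'$ is filled with probability at most $1/L$. This gives (C) with the bound $1/4+1/L$.

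*Feedback schedules.* Call the window hot if it starts with $u\ge\theta$, and cool otherwise. From the first crossing on, replace $u$ by $\theta$ in a hot window and by $\theta/2$ in a cool one. Nothing changes unless a crossing occurs, so it suffices to prove the claim for this modified schedule.

For (H), apply Lemma 1b) with $F=Q'$, $\omega=\theta$ and $\delta=L^3$. For (C), the dose version of Lemma 1a) bounds the expected duration for which $P$ or $P'$ is free by $2(2L^3+2)/L$. During this time a double vacancy arises at rate at most $\theta$. The product is less than $1/3$.

**3. Proof of the claim.** In a hot window, a double vacancy of $Q,Q'$ is followed within one sweep by an insertion into $Z'$ with probability at least

$$(1-e^{-1})\,\frac{q}{q+L+L^6}\ge L^{-6}.$$

In a cool window we use Lemma 1b) twice with $\delta=L^3$. First take $F=Y$ and $\omega=L^6$. With probability at least $L^{-3}/8$, the site $P$ is occupied or $Z$ is entered by the end of the first stretch.

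If $P$ is occupied, take $F=P$ and $\omega=1$, and cut the run off when $P$ and $P'$ are vacant together. Before the cut-off, $Z$ is free whenever $P$ is vacant, because $P'$ keeps $Y$ out. By (C), $Z$ is entered by the end of the second stretch with probability at least $L^{-3}/8$.

In both cases part 1 finishes the proof of the claim.

**4. All units are blown early.** Let $\sigma$ be the end of window number $\lceil CqL^6\rceil$, where $C$ is a large absolute constant. By comparison with a binomial variable, the event in the claim occurs in at least $q$ of these windows, except with probability $e^{-q}$. A schedule with at most $n^\eta+1$ turns has fewer than $q$ crossings.

Hence, outside an event of probability $M(e^{-q}+2K3^{1-q/4})$, every unit of the reference process has a non-empty cloud at all times in $[\sigma,K]$. The dose up to $\sigma$ is $O(qL^9)$.

**5. Few prizes enter before $\sigma$.** We return to the true process. An *intrusion* is an insertion of a prize, or into a $B$-site, at a moment when some $A$-site is free. At such moments intrusions have rate at most $3MN$, while $A$-sites are filled at rate at least $NL^{10}$. List the intrusions and the fillings of $A$-sites in order of time. Each entry is an intrusion with conditional probability at most $3M/L^{10}$.

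The conditional probabilities of removals from $A$-sites up to $\sigma$ sum to at most a deterministic $\mu=\Theta(q^3L^9)$. So there are at most $2\mu$ such removals, and at most $2\mu+M$ fillings, except with probability $e^{-\mu/4}$. With $j:=\lfloor q/d\rfloor$ we obtain

$$\mathbf P[\text{at least }j\text{ intrusions by time }\sigma]\le e^{-\mu/4}+\big(3\mu\cdot3M/L^{10}\big)^j\le e^{-\mu/4}+e^{-j}.$$

**6. Conclusion.** Assume that none of the exceptional events occurs. Call a unit *spoiled* once one of its $B$-sites has been filled or an adjacent prize has been inserted. In an unspoiled unit, $A$ is occupied or free. So only an intrusion can spoil a new unit.

Let $f$ be a prize that is not inserted by an intrusion up to $\sigma$. Each of the fewer than $q/d$ intrusions spoils at most $d$ of its $q$ units. Thus one of these units is unspoiled at time $\sigma$, and $f$ has not been inserted by then. The fuses of this unit agree with the reference process. They continue to do so up to time $K$, because their non-empty cloud blocks every adjacent prize. So $f$ is not inserted by time $K$.

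Therefore $|X_k|\le3q^3+q\le n^\varepsilon$ for all $k\le K$. For large $q$, the exceptional probabilities sum to at most $e^{-q/(2d)}\le\exp(-n^\eta)$, and $K\ge\exp(n^\eta)$. ■

### 6.3 Proof of Theorem 2

**1. The graphs.** Choose an integer $D\ge\max\{26,34/\varepsilon\}$ and put

$$\rho:=\frac1{3e^3D^2},\qquad\lambda:=D+3,\qquad\kappa:=\frac8\rho,\qquad a_j:=\frac{\rho}{640}\,32^{\,j-7}\quad(0\le j\le7).$$

Let $W\ge\max\{4\kappa,\lambda/a_0\}$ be an integer. For even $M$, join two sets of $M/2$ nodes by $D$ independent uniform perfect matchings. The probability that (5) fails is at most

$$\sum_{1\le s\le\rho M}\binom Ms\binom{Ds}{2s}\Big(\frac{2s}M\Big)^{2s}\le\sum_{1\le s\le\rho M}\Big(\frac{e^3D^2s}M\Big)^s\le\frac12.$$

So a suitable multigraph exists. The resulting graph has $n=\Theta(M)$ vertices and degrees at most $16W$.

Compared with the set of all keys and prizes, using the decoys of $s$ nodes gains at most $13s$ and excludes at least $Ds/2$ prizes. Hence that set is optimal, and $\mathrm{OPT}=(3+D/2)M$.

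**2. Proof of (a).** Fix a node and any state. With probability at least $e^{-16}n^{-34}n^{-11}$, the next steps, at most eleven, remove its occupied decoy sites one after another and insert its missing keys. So with probability $1-o(1)$, every node holds all three keys at some time before $n^{46}$.

Call a removal *cold* if it is made at temperature $\vartheta_0$. With probability $1-o(1)$, the following also hold up to time $2n^{46}$.

- Every vertex is proposed in every stretch of $n^2$ steps.
- No stretch of $2n^2$ steps contains three cold removals. Indeed, this fails with probability $O(n^{46}\,n^4\,n^{-51})$.

A key removal is either cold, or it ends an unbroken series of at most $n$ decoy removals whose first member is cold. In this way distinct key removals are assigned distinct cold removals.

Suppose that a node that once held three keys loses them all, and consider the first time this happens. Look at the last removal of each key. The earliest of these keys has been free ever since, so it has not been proposed again. The three removals therefore lie within $n^2$ steps, which contradicts the second property.

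Thus all decoys are empty between times $n^{46}$ and $2n^{46}$. With probability $1-o(1)$ there is no removal during the first $n^2$ steps of this period, and these steps complete the optimum.

**3. A potential for (b).** Let the schedule be predetermined and let $K$ be the horizon. Put $b_0\equiv1$. For $j\ge1$ define, backwards from $b_j(K):=0$,

$$b_j(k):=\Big(1-\frac\kappa n\Big)b_j(k+1)+\frac{u_k}{2n}\,b_{j-1}(k+1).\tag{7}$$

The number $b_j(k)$ measures the opportunity for $j$ removals soon after time $k$. Its definition needs the future temperatures, and this is where we use that they are predetermined. Backward induction gives

$$0\le b_j\le b_{j-1}/(2\kappa).\tag{8}$$

The *blockers* of a node are its keys and adjacent prizes, $\lambda$ in number. Each node is in exactly one of the following states, to which we assign a potential $\varphi\in[0,1]$.

| state of the node | $\varphi$ at time $k$ |
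|---|---|
| *open*, with $j\ge1$ occupied blockers | $1-b_j(k)/2$ |
| *empty*: no blocker or decoy site occupied | $a_0$ |
| *closed*, with $1\le j\le7$ occupied decoy sites | $a_jb_j(k)$ |
| *closed*, with 8 occupied decoy sites | $0$ |

Let $\Phi_k$ be the sum of these potentials. We split a step in two: first the time argument advances, then the move is made. A move affects at most two nodes. Suppose it changes their potentials by $z_i\le g_i-l_i$, where $g_i,l_i\ge0$. Since $|z_i|\le1$,

$$e^{(z_1+z_2)/4}-1\le\frac14\sum_i\Big(z_i+\frac{|z_i|}2\Big)\le\frac14\sum_i\Big(2g_i-\frac{l_i}2\Big).$$

It follows that

$$\mathbf E\big[e^{(\Phi_{k+1}-\Phi_k)/4}\mid\mathcal H_k\big]\le\exp\Big(\frac1{4n}\sum_v\psi_v\Big).\tag{9}$$

Here $\psi_v$ is $n$ times the change of $\varphi$ at node $v$ due to the time argument, plus the sum of $\text{rate}\cdot(2g-l/2)$ over the moves affecting $v$.

**4. The drift.** Write $u=u_k$ and $b_j=b_j(k+1)$. By (7), $n(b_j(k+1)-b_j(k))=\kappa b_j-ub_{j-1}/2$.

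*Open node.* Blockers are removed at rate $ju$, with $g=b_j/2$ and $l=b_{j-1}/2$. For $j=1$ this uses $a_0\le1/2$. They are inserted at rate at most $\lambda-j$, with $g=b_j/2$. Hence

$$\psi_v\le-\frac{\kappa b_j}2+\frac{ub_{j-1}}4+\lambda b_j-\frac{ub_{j-1}}4\le-b_j.$$

*Closed node with $j\le7$.* Removals have rate at most $8u$, with $g=a_{j-1}b_{j-1}$. Insertions have rate at least $W$, and by (8) they at least halve $\varphi$. As $a_j=32a_{j-1}$,

$$\psi_v\le a_j\Big(\kappa b_j-\frac{ub_{j-1}}2\Big)+16ua_{j-1}b_{j-1}-\frac{Wa_jb_j}4\le0.$$

*Empty node.* Decoy insertions have rate $8W$ and at least halve $\varphi$. Blockers enter at rate at most $\lambda$. So $\psi_v\le2\lambda-2Wa_0\le0$.

*Closed node with $j=8$.* Here $\psi_v\le16a_7b_7$.

Let $U$ be the set of open nodes. Every occupied prize is an edge inside $U$. If $|U|\le\rho M$, then by (5) at least $|U|/5$ open nodes have at most four occupied prizes, and so at most seven occupied blockers. Therefore

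$$\sum_v\psi_v\le b_7\big(16a_7M-|U|/5\big)\le0\qquad\text{if }\rho M/8\le|U|\le\rho M.\tag{10}$$

**5. Conclusion.** We finish with a standard drift argument, cf. [6]. We have

$$|U|/2\le\Phi\le|U|+\rho M/8.\tag{11}$$

By (9) and (10), $e^{\Phi/4}$ is a supermartingale while $\rho M/4\le\Phi\le\rho M/2$. Also $\Phi_0<\rho M/4$, and $\Phi$ rises by at most 3 per step. After each entry into this strip from below, the top is passed before the bottom with probability at most $e^{1-\rho M/16}$.

So, except with probability $Ke^{1-\rho M/16}$, we have $|U|\le\rho M$ up to time $K$. Then

$$-c(X_k)\le16M+2\rho M\le\varepsilon\,\mathrm{OPT}.$$

Taking $K=\lfloor e^{\eta n}\rfloor$ with small $\eta$ proves (b) for predetermined schedules.

For a non-increasing feedback schedule, use $b_j(k):=(u_k/(2\kappa))^j$. Then (8) holds and $\kappa b_j=ub_{j-1}/2$. So (9) and (10) hold if the move is made with the $b_j$ frozen at time $k$. Updating them afterwards raises $\Phi$ by at most $M(b_1(k)-b_1(k+1))$. We therefore replace $\Phi_k$ by $\Phi_k+Mb_1(k)$. This quantity satisfies (11), because $a_0+1/(2\kappa)\le\rho/8$, and the same argument applies. ■

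### 6.4 Proof of Theorem 3

**1. Feedback only interleaves lists.** Prepare $D+1$ independent lists of independent uniform vertices, numbered $0,\dots,D$. At step $k$, draw a level $\ell\in\{0,\dots,D\}$ with $\mathbf P[\ell\ge a\mid\mathcal H_k]=u_k^a$ for $1\le a\le D$. Propose the next unused entry $v$ of list $\ell$, and accept a removal if and only if $w(v)\le\ell$. This produces the annealing process.

Put $K:=\lfloor\gamma n\ln n\rfloor$ and cut time into blocks of $m:=\lceil\sqrt n\rceil$ steps. The *profile* $p$ of the first $k\le K$ steps records how many entries of each list are used in each block. There are at most $\sqrt n\ln n$ blocks, and hence at most $\exp(n^{0.6})$ profiles. A profile determines which entries fall into which block. Only their order within a block is left open.

**2. A local approximation.** We adapt the graphical argument of Harris [9]. Let $B_v$ be the ball of radius $r:=\lfloor\ln n/(20\ln(D+1))\rfloor$ about $v$, so that $|B_v|\le n^{0.05}$.

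Fix a profile $p$. Execute only its entries in $B_v$, block by block, and within a block in order of list and position. Let $\xi_v(p)\in\{0,1\}$ be the resulting state of $v$, and put $F(p):=-\sum_vw(v)\xi_v(p)$. Call $v$ *exceptional* if

- some block has two entries in $B_v$, or
- there is a path $v=v_0,\dots,v_r$ whose vertices occur as entries in strictly decreasing blocks.

Let $E(p)$ be the number of exceptional vertices.

If $v$ is not exceptional, then $\xi_v(p)$ is the true state of $v$ in every run with profile $p$. Indeed, the entries in $B_v$ are executed in their true order. A vertex of $B_v$ can first disagree in the two runs only at one of its entries, and only if a neighbour already disagrees. Tracing a disagreement at $v$ backwards would give the excluded path. So the true cost differs from $F(p)$ by at most $D\,E(p)$.

For fixed $p$, the probability that $v$ is exceptional is at most

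$$\sqrt n\ln n\,\Big(\frac{mn^{0.05}}n\Big)^2+\frac{D^r(K/n)^{r+1}}{(r+1)!}\le n^{-2\gamma},$$

provided that $\gamma$ is small in terms of $D$.

**3. All profiles at once.** Changing, adding or deleting one entry changes $F(p)$ and $E(p)$ by at most $h:=2Dn^{0.05}$. By the bounded differences inequality [11], each of them deviates from its mean by $t$ or more with probability at most $2\exp(-2t^2/(Kh^2))$. For $t=n^{0.9}$ this is less than $\exp(-n^{0.65})$, so we may sum over all profiles.

Write $\bar F(p):=\mathbf EF(p)$ for fixed $p$, and let $p_k$ be the random profile at time $k$. Outside an event of probability $\exp(-n^{0.6})$,

$$|c(X_k)-\bar F(p_k)|=O(n^{0.9}+n^{1-2\gamma})\qquad\text{for all }k\le K.\tag{12}$$

The same holds for the replay, which has its own lists and profiles $p'_k$. Deleting and adding independent entries one at a time also gives

$$|\bar F(p)-\bar F(p')|\le h\,\|p-p'\|_1.\tag{13}$$

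**4. The two profiles are close.** Run both processes side by side. At each step their levels have the same conditional law. Within a block, the difference between their counts for a given list is thus a martingale with increments at most 1.

By Azuma's inequality, all these differences stay below $n^{0.3}$, except with probability $\exp(-\Omega(n^{0.1}))$. Then $\|p_k-p'_k\|_1\le(D+1)n^{0.8}\ln n$ for all $k\le K$. Together with (12) and (13), this proves the theorem for small $\gamma$. ■
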